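# When May the Critic Lead? A Sharp Threshold for Critic-Actor with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor-critic and critic-actor are the same pair of recursions with the time scales in opposite orders. With a look-up table, both find a near-optimal policy. We determine when this remains true for a linear critic trained on-policy. The answer depends on the discount factor $\gamma$ and on one number $\Lambda\ge1$ attached to the features. If $\gamma\Lambda<1$, critic-actor approaches the optimal value, up to a multiple of the approximation error. If $\gamma\Lambda>1$ and the features are linearly independent, there is a Markov decision process, represented exactly by orthogonal copies of these features, on which critic-actor oscillates forever and remains suboptimal while actor-critic converges. For linearly independent features, $\Lambda=1$ only if they are orthogonal.

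## I. Introduction

The actor-critic algorithm, as analysed by Konda and Borkar [2], runs a value recursion (the critic) on a fast time scale and a policy recursion (the actor) on a slow one. Bhatnagar, Borkar and Guin [1] exchanged the two scales and named the result critic-actor. They gave a convergence theorem for look-up tables and found the two orders about equally good in experiments. They noted that the usual justification for a linear critic is lost when the critic is slow, and suggested that with neural networks neither order has a theoretical advantage. The choice of order was thus left open in the case that matters in practice, where an update at one state changes the estimates at others.

We answer this for linear critics trained along the trajectory of the current policy. Start from zero weights and repeatedly fit the prediction at one state to $+1$ or $-1$. The *overshoot* $\Lambda$ is the supremum of the predictions that can arise in this way, at any state. We prove the following.

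- If $\gamma\Lambda<1$, the limiting error of critic-actor is at most $(1+\Lambda)/(1-\gamma\Lambda)$ times the best approximation error (Theorem 8). State aggregation, used in the linear experiments of [1], has $\Lambda=1$.
- For *every* linearly independent set of features with $\gamma\Lambda>1$, critic-actor fails on some Markov decision process (MDP) whose states carry orthogonal copies of those features (Theorem 12). This is the main result. It involves neither approximation error nor off-policy data.
- With linearly independent features, actor-critic always converges (Theorem 9). This follows the classical arguments [2], [3].

For example, let $\gamma=0.99$ and let the features be orthonormal, except that some disjoint pairs meet at a common angle. At $89.8^\circ$ both orders converge on every irreducible MDP. At $89.7^\circ$ only actor-critic does.

The closest earlier work is that of Panda and Bhatnagar [4], who study critic-actor with a linear critic for the average reward and an unprojected gradient actor. Their conclusions concern critic error and stationarity, not global optimality. The recent optimality results in [5], [6] are tabular. Approximate value iteration converges for approximators that expand the maximum norm by less than $1/\gamma$ [7], [8], and a related sufficient condition involving the Gram matrix and the sampling law is given in [9]. SARSA with a linear critic converges when the policy depends weakly enough on the weights [10]. In the other direction, Baird's example [11] has an exact representation but uses off-policy data, while the on-policy oscillations known to us use incomplete features [12], [13]. We know of no earlier condition that is necessary as well as sufficient.

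Our counterexample rests on one observation. A fast actor lets the critic's own errors decide which states are visited. An MDP can use this to impose on the critic a prescribed order of updates, of the kind that Williams and Baird [14] imposed by hand on asynchronous policy iteration.

## II. The Basic Framework

We keep most of the notation of [1]. The MDP has a finite state space $S$, finite action sets $U(i)$ of size at most $|U|$, transition probabilities $p(i,a,j)$, costs $g(i,a,j)$ and discount factor $\gamma\in(0,1)$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. For $V\in\mathbb R^S$, let
$$k_{ia}(V)=\sum_j p(i,a,j)\big(g(i,a,j)+\gamma V(j)\big)-V(i),$$
$$T_\pi V(i)=V(i)+\sum_a\pi(i,a)k_{ia}(V),\qquad TV(i)=V(i)+\min_a k_{ia}(V).$$
The fixed points of $T_\pi$ and $T$ are the value $V_\pi$ of the policy $\pi$ and the optimal value $V^*$.

Policies have the Gibbs form $\pi_\theta(i,a)\propto e^{\theta(i,a)}$, with every logit in $[-\bar\theta,\bar\theta]$. Put $T^\circ V(i)=\min_\theta T_{\pi_\theta}V(i)$. This is a monotone $\gamma$-contraction, and its fixed point $V^\circ$ is the best value attainable by such policies. Giving logit $\bar\theta$ to a best action and $-\bar\theta$ to the others shows that
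$$0\le T^\circ V(i)-TV(i)\le 2|U|e^{-2\bar\theta}\max_a|k_{ia}(V)|. \tag{1}$$
Hence $V^\circ\to V^*$ as $\bar\theta\to\infty$.

## III. The Two Algorithms and the Overshoot

An *architecture* assigns to each state a nonzero feature vector $\phi_i$. We take the weight space to be the span of these vectors. Let $\Phi$ have rows $\phi_i$, let $K=\Phi\Phi^T$ be the Gram matrix, and let $K_i$ be its $i$th column. The architecture is *exact* if the $\phi_i$ are linearly independent, so that it represents every function on $S$.

At time $n$ the algorithm holds $V_n=\Phi w_n$ and $\pi_n=\pi_{\theta_n}$. In state $X_n$ it draws $A_n\sim\pi_n(X_n,\cdot)$, observes $X_{n+1}$, and sets
$$\delta_n=g(X_n,A_n,X_{n+1})+\gamma V_n(X_{n+1})-V_n(X_n),$$
$$w_{n+1}=\Gamma'\big(w_n+a(n)\,\delta_n\,\phi_{X_n}\big), \tag{2}$$
$$\theta_{n+1}(i,a)=\Gamma\big(\theta_n(i,a)-b(n)\,\delta_n\, I\{(X_n,A_n)=(i,a)\}\big). \tag{3}$$
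Here $\Gamma$ projects on $[-\bar\theta,\bar\theta]$, and $\Gamma'$ projects on the Euclidean ball of radius $R$ about the initial weight $\bar w$. The latter is only a safeguard (Lemma 3). These are the on-policy recursions of [1] with a linear critic, and with step-sizes indexed by $n$ since the states share weights. The scheme is *actor-critic* if $b(n)=o(a(n))$ and *critic-actor* if $a(n)=o(b(n))$.

To *fit* state $i$ to a target $u$ is to apply the orthogonal projection
$$P_i^u w=w+(u-\phi_i\cdot w)\,\phi_i/K_{ii}.$$
On values this reads $V\mapsto V+(u-V(i))K_i/K_{ii}$. The *overshoot* of the architecture is
$$\Lambda(K)=\sup\big\{\|\Phi P_{i_l}^{u_l}\cdots P_{i_1}^{u_1}0\| : l\ge1,\ i_1,\dots,i_l\in S,\ u_1,\dots,u_l\in\{-1,1\}\big\}.$$

We shall use Kaczmarz's observation. Fix an exact architecture and a target vector $u$. Performing a fixed positive fraction of the fit at $i$ strictly reduces $|w-\Phi^{-1}u|$, unless $V(i)=u(i)$. A *sweep* through all the states is therefore a strict contraction. Repeated sweeps drive $V$ to $u$, uniformly on bounded sets.

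**Proposition 1.**
1. Look-up tables and state aggregation have $\Lambda=1$.
2. An exact architecture has $\Lambda\ge1+2|K_{ij}|/K_{ii}$ for all $i\ne j$. Thus it has $\Lambda=1$ if and only if $K$ is diagonal.
3. If $\kappa=\max_i\sum_{j\ne i}|K_{ij}|/K_{jj}<1$, then $\Lambda\le(1+\kappa)/(1-\kappa)$.
4. Two unit vectors with inner product $\kappa\in(-1,1)$ have $\Lambda=1+2|\kappa|$.

*Proof.* (1) A fit sets one weight to $\pm1$ and leaves the others unchanged.

(2) Sweep towards a sign vector with $u(j)=1$ and $u(i)K_{ij}\le0$, and then fit $i$ to $-u(i)$. If $K$ is diagonal, a fit changes one value only.

(3) Write $w=\sum_i x_i\phi_i/K_{ii}$. A fit at $i$ changes only $x_i$, to a number of size at most $1+\kappa\|x\|$. So $\|x\|\le1/(1-\kappa)$ always, and $\|V\|\le(1+\kappa)\|x\|$.

(4) A fit at state 1 to $u$ preserves $s=V(2)-\kappa V(1)$ and makes $V(1)-\kappa V(2)=(1-\kappa^2)u-\kappa s$. By induction and symmetry, both quantities have size at most $1+|\kappa|$. After the fit, $|V(2)|=|s+\kappa u|\le1+2|\kappa|$. The reverse bound is (2). ∎

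## IV. Convergence of the Two Schemes

**Assumption 1 (Step-Sizes).** The sequences $a(n)$ and $b(n)$ are positive and non-increasing, with $\sum a(n)=\sum b(n)=\infty$ and $\sum(a(n)^2+b(n)^2)<\infty$.

**Assumption 2 (Irreducibility).** The chain is irreducible under the policies $\pi_\theta$.

Both assumptions hold from now on. The stationary law $d_\theta$ is then smooth in $\theta$ and bounded away from zero. We write $d_n=d_{\theta_n}$.

A statement about the iterates from time $m$ onwards holds *with high probability* (w.h.p.) if its probability tends to one as $m\to\infty$, uniformly in $(X_m,w_m,\theta_m)$. The first lemma is the standard Poisson equation estimate [15].

**Lemma 2.** Let $f_n=f(w_n,\theta_n,X_n,A_n,X_{n+1})$, where $f$ is Lipschitz in $(w,\theta)$. Let $\bar f_n$ be the mean of $f(w_n,\theta_n,\cdot)$ under the stationary chain of $\pi_n$. Let $c(n)$ be $a(n)$ or $b(n)$. For every $\zeta>0$, w.h.p. all sums of consecutive terms $c(n)(f_n-\bar f_n)$, $n\ge m$, have size at most $\zeta$. In particular, the series converges almost surely.

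*Proof.* Let $\hat f_n(\cdot)$ be the solution, with $d_n$-mean zero, of
$$\hat f_n(i)-E_{\pi_n}[\hat f_n(X_{n+1})\mid X_n=i]=E_{\pi_n}[f_n\mid X_n=i]-\bar f_n.$$
It is a bounded Lipschitz function of $(w_n,\theta_n)$, so $\|\hat f_{n+1}-\hat f_n\|=O(a(n)+b(n))$. Now $f_n-\bar f_n$ is a bounded martingale difference plus $\hat f_n(X_n)-\hat f_n(X_{n+1})$. Doob's inequality handles the first part. Summation by parts bounds the contribution of the second by $O\big(c(m)+\sum_{n\ge m}(a(n)+b(n))^2\big)$. ∎

The mean drift of (2) is
$$\bar h(w,\theta)=\sum_i d_\theta(i)\,(T_{\pi_\theta}V-V)(i)\,\phi_i,\qquad V=\Phi w,$$
and that of (3) is $-d_\theta(i)\pi_\theta(i,a)k_{ia}(V)$. As in [16], stationarity and the Cauchy–Schwarz inequality give
$$(w-w')\cdot\big(\bar h(w,\theta)-\bar h(w',\theta)\big)\le-(1-\gamma)\sum_i d_\theta(i)\big(\phi_i\cdot(w-w')\big)^2\le-c|w-w'|^2 \tag{4}$$
for some $c>0$.

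We shall use the following *descent argument*. Suppose $0\le L_{n+1}\le L_n+a(n)\mu_n+\xi_n$, where $\mu_n$ is bounded and is below a negative constant whenever $L_n\ge\ell$. Suppose sums of consecutive $\xi_n$, $n\ge m$, are at most $\zeta$. Summing from the last time at which $L<\ell$ gives $L_n\le\max(L_m,\ell)+\zeta+O(a(m))$. For large $n$, the maximum can be replaced by $\ell$.

**Lemma 3.** There is $R_0$ such that, for $R\ge R_0$, the projection $\Gamma'$ almost surely acts only finitely often. If $w_m=\bar w$, then w.h.p. it never acts.

*Proof.* For $L_n=|w_n-\bar w|^2$ we have
$$L_{n+1}\le L_n+2a(n)\delta_n(w_n-\bar w)\cdot\phi_{X_n}+O(a(n)^2).$$
By (4), the mean of $\delta_n(w_n-\bar w)\cdot\phi_{X_n}$ is at most $-cL_n+C\sqrt{L_n}$, with $c$ and $C$ independent of $R$. Apply Lemma 2 and the descent argument. ∎

We always take $R\ge R_0$.

**Lemma 4.** Let $x_{n+1}=\Gamma(x_n+\mu_n+\xi_n)$ for $l\le n<l'$, with $|x_l|\le\bar\theta$. Suppose the $\mu_n$ have a common sign, and all sums of consecutive $\xi_n$ have size at most $\zeta$. Then $|x_{l'}-\Gamma(x_l+\sum\mu_n)|\le\zeta$.

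*Proof.* Say $\mu_n\ge0$. Summing from the last visit to $-\bar\theta$, or from $l$ if there is none, gives $x_{l'}\le x_l+\sum\mu_n+\zeta$. Also $x_{l'}\le\bar\theta$. Summing from the last visit to $\bar\theta$ gives $x_{l'}\ge\bar\theta-\zeta$. If there is no such visit, then $x_{l'}\ge x_l+\sum\mu_n-\zeta$. ∎

### A. The Faster Recursion of Critic-Actor

**Lemma 5.** Let $a(n)=o(b(n))$ and $\zeta>0$. There is $t_0$ such that, w.h.p., the following hold for all $n$ with $\sum_{l=m}^{n-1}b(l)\ge t_0$ and for all $i,a$.

(a) If $k_{ia}(V_n)\le-\zeta$, then $\theta_n(i,a)\ge\bar\theta-\zeta$. If $k_{ia}(V_n)\ge\zeta$, then $\theta_n(i,a)\le-\bar\theta+\zeta$.

(b) With $r=V_n(i)-T^\circ V_n(i)$,
$$r^+/|U|-e^{2\bar\theta}r^--\zeta\ \le\ V_n(i)-T_{\pi_n}V_n(i)\ \le\ r.$$

*Proof.* (a) Let $c>0$ be a lower bound for $d_\theta(i)\pi_\theta(i,a)$, and take $t_0\ge4\bar\theta/(c\zeta)$. Look back from $n$ over the shortest window on which the $b(l)$ sum to at least $t_0$. The critic moves by $o(1)$ on this window. If $k_{ia}(V_n)\le-\zeta$, the mean drift of $\theta(i,a)$ is therefore at least $c\zeta/2$ throughout. Apply Lemmas 2 and 4. The other case is symmetric.

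(b) The upper bound is the definition of $T^\circ$. By (a) with a smaller $\zeta$, the vector $\theta_n(i,\cdot)$ minimises $\sum_a e^{\theta(i,a)}k_{ia}(V_n)$ over the box, up to an error $\zeta'$ as small as we like. Let $\theta'(i,\cdot)$ attain $T^\circ V_n(i)$, and shift it so that its largest entry is $\bar\theta$. Let $Z$ and $Z'$ be the normalising constants of $\theta_n$ and $\theta'$ at $i$. Then
$$Z\,(V_n-T_{\pi_n}V_n)(i)\ge Z'r-\zeta',\qquad 1/|U|\le Z'/Z\le e^{2\bar\theta}.$$
This gives the lower bound. ∎

**Remark 6.** By (a), the fast actor gives equal weight in the limit to all actions that improve on $V_n(i)$. It need not single out a minimiser of $k_{i\cdot}(V_n)$, contrary to the description in [1]. Part (b) says that the critic nevertheless moves in the direction of value iteration at each state.

### B. The Slower Recursion of Critic-Actor

The Lyapunov function is built like the extremal norms used for products of matrices [17].

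**Lemma 7.** If $\Lambda<\infty$, there is a norm $\|\cdot\|_*$ on weights such that $\|\Phi x\|\le\Lambda\|x\|_*$, and every subgradient $z$ of $\|\cdot\|_*$ at $x\ne0$ satisfies
$$z\cdot\phi_i>0\ \Rightarrow\ \phi_i\cdot x\ge\|x\|_*,\qquad z\cdot\phi_i<0\ \Rightarrow\ \phi_i\cdot x\le-\|x\|_*.$$

*Proof.* Let $\mathcal C$ be the closed convex hull of the weights that occur in the definition of $\Lambda$. It is symmetric, it contains $\pm\phi_i/K_{ii}$, and $\|\Phi x\|\le\Lambda$ on it. So it is the unit ball of a norm with the first property.

Since $P_i^ux$ is affine in $(x,u)$, we have $P_i^u\mathcal C\subset\mathcal C$ for $|u|\le1$. By scaling, $\|P_i^ux\|_*\le\|x\|_*$ for $|u|\le\|x\|_*$. The subgradient inequality now gives $(z\cdot\phi_i)(u-\phi_i\cdot x)\le0$ for $u=\pm\|x\|_*$. ∎

**Theorem 8.** Suppose $\gamma\Lambda<1$, and put $\varepsilon=\min_w\|\Phi w-V^\circ\|$. Then critic-actor satisfies, almost surely,
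$$\limsup_n\|V_n-V^\circ\|\le\frac{1+\Lambda}{1-\gamma\Lambda}\,\varepsilon.$$
If $\varepsilon=0$, then also $V_{\pi_n}\to V^\circ$.

*Proof.* Let $w^\circ$ attain $\varepsilon$. By Lemmas 2 and 3, adding the tail of the noise series to $w_n-w^\circ$ gives a sequence $x_n$ such that, for large $n$,
$$x_{n+1}=x_n+a(n)\bar h(w_n,\theta_n),\qquad x_{n+1}-(w_n-w^\circ)\to0.$$
Fix $\ell>\ell_0:=(1+\gamma)\varepsilon/(1-\gamma\Lambda)$. Suppose $\|x_{n+1}\|_*\ge\ell$, and let $z$ be a subgradient at $x_{n+1}$. If $z\cdot\phi_i>0$, then Lemma 7 and the contraction property give
$$V_n(i)-T^\circ V_n(i)\ge(V_n-V^\circ)(i)-\gamma\|V_n-V^\circ\|\ge(1-\gamma\Lambda)(\ell-\ell_0)-o(1).$$
The symmetric inequality holds if $z\cdot\phi_i<0$.

By Lemma 5(b), whenever $z\cdot\phi_i\neq0$, the number $(T_{\pi_n}V_n-V_n)(i)$ has the opposite sign and is bounded away from zero. Since $z$ has dual norm one, $\sum_i|z\cdot\phi_i|$ is also bounded away from zero. So there is $c>0$ such that, for large $n$,
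$$\|x_{n+1}\|_*\le\|x_n\|_*+a(n)\,z\cdot\bar h(w_n,\theta_n)\le\|x_n\|_*-c\,a(n).$$
Thus $\|x_n\|_*$ falls below $\ell$ and stays there. Hence $\limsup\|V_n-V^\circ\|\le\Lambda\ell_0+\varepsilon$, which is the stated bound.

If $\varepsilon=0$, Lemma 5(b) gives $T_{\pi_n}V_n-V_n\to0$. Finally, $\|V_{\pi_n}-V_n\|\le\|T_{\pi_n}V_n-V_n\|/(1-\gamma)$. ∎

### C. The Actor-Critic Order

**Theorem 9.** With any exact architecture, actor-critic satisfies $V_n\to V^\circ$ and $V_{\pi_n}\to V^\circ$ almost surely.

*Proof.* Let $w(\theta)=\Phi^{-1}V_{\pi_\theta}$, so that $\bar h(w(\theta),\theta)=0$. For $L_n=|w_n-w(\theta_n)|^2$ and large $n$,
$$L_{n+1}\le L_n+2a(n)\delta_n(w_n-w(\theta_n))\cdot\phi_{X_n}+O(a(n)^2+b(n)).$$
By Lemma 2, (4) and the descent argument, $V_n-V_{\pi_n}\to0$.

Put $J(\theta)=\sum_i(V_{\pi_\theta}-V^\circ)(i)\ge0$, and write $k_{ia}$ for $k_{ia}(V_{\pi_\theta})$. The policy gradient formula shows that $\partial J/\partial\theta(i,a)$ is $\pi_\theta(i,a)k_{ia}$ times a factor that is at least one.

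Suppose $\theta(i,a)=-\bar\theta\,\mathrm{sgn}\,k_{ia}$ whenever $k_{ia}\ne0$. Then $\theta$ minimises $\theta'\mapsto\sum_a e^{\theta'(i,a)}k_{ia}$ for each $i$, and the minimum is zero. So $T^\circ V_{\pi_\theta}=V_{\pi_\theta}$ and $J(\theta)=0$. By compactness, for every $\ell>0$ there is $c>0$ with the following property. If $J(\theta)\ge\ell$, then some $(i,a)$ has both $|k_{ia}|\ge c$ and $|\theta(i,a)+\bar\theta\,\mathrm{sgn}\,k_{ia}|\ge c$.

Consider a late window that starts at $\theta$ and on which the $b(n)$ sum to $t+o(1)$. By Lemmas 2 and 4, each logit ends at
$$\Gamma\big(\theta(i,a)-t\,d_\theta(i)\pi_\theta(i,a)k_{ia}\big)+O(t^2)+o(1).$$
Apart from the error terms, every logit moves against the gradient of $J$. If $J(\theta)\ge\ell$ and $t$ is small, $J$ therefore decreases by at least $c't$, with $c'>0$. Hence $\limsup J(\theta_n)\le\ell+O(t)$. Both $\ell$ and $t$ can be taken arbitrarily small. ∎

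## V. Failure of Critic-Actor above the Threshold

Let $K$ be positive definite. An architecture is *built from* $K$ if its Gram matrix is block diagonal and every block is a principal submatrix of $K$. Such an architecture is exact, and its overshoot is at most $\Lambda(K)$.

Assume $\gamma\Lambda(K)>1$. We first describe a deterministic network in which we choose the order of updates. We then make that order a function of the current values. Finally we construct an MDP in which the fast actor produces it.

### A. A Network That Regenerates Its Own Error

The network consists of *nodes* grouped in blocks, each block carrying a principal submatrix of $K$. Let $K_s$ be the column of node $s$ in its block, padded with zeros. Each node has a value $v(s)$ and a target $F_s(v)$ that depends only on other blocks. A *move* of $s$ runs
$$\dot v=(F_s(v)-v(s))K_s$$
for a finite time. It performs any chosen fraction, less than one, of the fit of $s$ to its target. A *word* is a finite sequence of moves.

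Since $K$ is not diagonal, we may assume $\beta:=K_{12}/K_{11}\ne0$. A *coupler* is a block on the indices $\{1,2\}$. Its nodes are called the *primary* and the *secondary*, and the secondary always has target $0$. The network has three kinds of blocks.

- There are $M$ couplers called *cells*, with secondaries $z_1,\dots,z_M$. Their primaries have target $\gamma\min(1,\gamma v(y))$, where the node $y$ is defined below.
- There are $L$ *amplifiers*, each a full copy of $K$. All nodes of amplifier $l$ have the same target $u_l$. Here $u_1=\gamma^2\min(v(z_1),\dots,v(z_M))$ and $u_{l+1}=\gamma v(j_l)$, where $j_l$ is the node of amplifier $l$ with a fixed index $j$.
- There is one *output coupler*. Its primary has target $u_{L+1}$, and its secondary is $y$.

Let $v^0$ equal $\gamma$ on the cell primaries and $0$ elsewhere.

**Lemma 10.** One can choose $j$, $L$ and $M$ so that the following hold.

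(a) Some *firing word* takes $v^0$ to a point $v^1$ with $\gamma v^1(y)>3$. Only its last move is in the output coupler.

(b) For every $\sigma>0$, some *reset word* takes each point within $1/2$ of $v^1$ to within $\sigma$ of $v^0$. During all its moves in the cells, $\gamma v(y)>2$.

*Proof.* Words act continuously, so approximate reachability is transitive. We may therefore use complete fits and limits of sweeps, and approximate them by finite words at the end.

*Cells.* While $v(y)=0$, the cell primaries have target $0$. Starting from $(\gamma,0)$, lower a primary by $\gamma/2$. Its secondary becomes $\omega=-\beta\gamma/2\ne0$. Fit the secondary to $0$. This raises the primary by $\gamma K_{12}^2/(2K_{11}K_{22})$, so the primary can be lowered by $\gamma/2$ again.

The secondary has now taken the values $0,\omega,0,\omega$. This list contains the pattern high, low, high, where high and low are the larger and smaller of $0$ and $\omega$. Bring every cell to the start of that pattern, and then play the cells one after another. In this way $u_1$ can be set on demand, at least $M$ times, to either of two values $\mu\pm\Delta$. Neither $\mu$ nor $\Delta>0$ depends on $L$ or $M$.

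*Amplifiers.* Some sequence of $n_0$ fits to $\pm1$, started from $0$, produces a value above $1/\gamma$ at an index $j$. This value is affine in the starting vector. So one of the constant vectors $\pm\mathbf 1$ is at least as good a start, and gives a value $\lambda>1/\gamma$. Negating the start and the targets gives $-\lambda$. If the start and the targets are all transformed by one scalar affine map, so is the outcome.

Suppose $u_l$ can be set on demand to $\mu'\pm\Delta'$ by moving earlier blocks. Set it once, and sweep amplifier $l$ to the required constant vector. Then perform the $n_0$ fits, setting $u_l$ before each. This sets $u_{l+1}$ to either of $\gamma\mu'\pm\gamma\lambda\Delta'$. By induction, $M=(n_0+1)^L$ cells suffice to set
$$u_{L+1}=\gamma^L\mu\pm(\gamma\lambda)^L\Delta.$$
Choose $L$ and the sign so that $\gamma\beta u_{L+1}>3$. The output coupler is still at $(0,0)$, and fitting its primary makes $v(y)=\beta u_{L+1}$. This proves (a).

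For (b), the cell primaries have target $\gamma$ as long as the output coupler is left alone. Sweep the cells to $(\gamma,0)$, then amplifiers $1,\dots,L$ to $0$, and last the output coupler to $(0,0)$. The convergence is uniform on bounded sets. ∎

### B. Closing the Loop

Add two *clock* nodes $c_1,c_2$, each a block of size one, with targets $\gamma\min(1,\gamma v(y))$ and $\gamma v(c_1)$. Define the clock position $x=(x_1,x_2)$ by
$$v(c_1)=\gamma\Big(\frac12+\frac{x_1}{20}\Big),\qquad v(c_2)=\gamma^2\Big(\frac12+\frac{x_2}{100}\Big),$$
and write $v=(x,v')$. The target of $x_2$ is $5x_1$. The target of $x_1$ is $10$ if $\gamma v(y)\ge1$, and at most $-8$ if $|v(y)|\le1/10$.

We define nonnegative, Lipschitz, compactly supported rates $\nu_s(x)$, and study
$$\dot v=H(v):=\sum_s\nu_s(x)\,(F_s(v)-v(s))K_s. \tag{5}$$
Let
$$S_1=\big((-6,5)\times(-6,-4)\big)\cup\big((-4,5)\times(-6,-3)\big),\qquad S_2=(4,6)\times(-6,5).$$
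Take $\nu_{c_1}$ positive exactly on $S_1\cup(-S_1)$, and $\nu_{c_2}$ positive exactly on $S_2\cup(-S_2)$.

The other rates play a reset word on $S_2$ and the firing word on $-S_2$. Give the moves of a word Lipschitz bumps $\chi(x_2)\ge0$ with disjoint compact supports in $(-2,2)$, the integral of each being the duration of its move. Order the bumps upwards on $S_2$ and downwards on $-S_2$. On each of these two sets, let $\nu_s$ be $|\dot x_2|$ times the sum of the bumps of the moves of $s$. This is legitimate because $\dot x_2$ is a function of $x$. Put
$$Q=[-1,1]\times[-5.5,-4],\qquad B=Q\times\{v':\|v'-v^1\|\le1/2\}.$$

Follow a solution of (5) from $B$, with a reset word of accuracy at most $1/10$.

1. First $x_1$ rises past $4$, and it cannot exceed $5$.
2. Then $x_2$ rises through $(-2,2)$, where $x_1$ is frozen, and the reset word is played exactly.
3. Next $x_2$ passes $4$, and it cannot exceed $5$.
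4. Now $x\in-S_1$ and $v(y)$ is small, so $x_1$ falls. When it reaches $0$, the clock is in the interior of $-Q$.

We call this the *reset half*. Symmetrically, a solution from $(-Q)\times\{v^0\}$ plays the firing word and arrives in the interior of $B$. This *firing half* has $x_1\le1$ throughout, so it does not depend on the reset word.

The MDP will add to (5) one term that may have a very large rate, namely a pull of $v(y)$ towards zero. Let $\mathcal D$ be the closed set on which $\gamma v(y)\le2$ and $x$ is in the support of the rate of some cell primary. An *$\epsilon$-path* is a right-continuous step function $v_t$ on a compact interval such that
$$\Big\|v_{t'}-v_t-\int_t^{t'}\big[H(v_r)-\rho_r\,v_r(y)K_y\big]dr\Big\|\le\epsilon\qquad(t\le t') \tag{6}$$
for some step function $\rho\ge0$ that vanishes when $v_r\notin\mathcal D$. No upper bound on $\rho$ is prescribed. The jumps of an $\epsilon$-path are at most $\epsilon$.

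**Lemma 11.** There are a reset word, numbers $\epsilon,\tau>0$, and a compact set $\Omega$ on which $x\in[-7,7]^2$, with the following property. An $\epsilon$-path from $B$ reaches $\{x_2\ge3\}$ and then returns to $B$ within time $\tau$, unless its time interval ends earlier. It stays in $\Omega$ until that return or that end.

*Proof.* Consider one firing half. Let $t^*$ be a time at which $x_2$ is between the last two bumps. Up to $t^*$, the solution keeps a positive distance from the supports of the rates of the output coupler. From $t^*$ on, it keeps a positive distance from $\mathcal D$. Choose $r_0>0$ so that every path within $r_0$ of this solution avoids the same sets, has $x\in[-7,2]\times[-7,7]$, and ends in $B$. This choice does not depend on the reset word.

Take a $\sigma$-path that starts within $\sigma$ of this solution, and follow it until it is first at distance at least $r_0$. Up to $t^*$, inequality (6) gives
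$$\Big|v_{t'}(y)-v_t(y)+K_{22}\int_t^{t'}\rho_r v_r(y)\,dr\Big|\le\sigma.$$
At the start of any maximal interval on which $v(y)$ has a fixed sign, $|v(y)|\le\sigma$. On that interval the integral can only move $v(y)$ towards zero. Hence $|v_t(y)|\le2\sigma$, and so
$$K_{22}\Big|\int_0^t\rho_rv_r(y)\,dr\Big|\le4\sigma.$$
After $t^*$, $\rho$ vanishes. The path thus satisfies the integral form of (5) with error $O(\sigma)$, uniformly in $\rho$. By Gronwall's inequality, it stays at distance less than $r_0$ if $\sigma$ is small.

By compactness of $-Q$, finitely many such solutions and one $\sigma$ serve for all $\sigma$-paths that start within $\sigma$ of $(-Q)\times\{v^0\}$. Take $\sigma\le\gamma^2/100$, so that these starting points have $x_2\ge3$.

Now choose a reset word of accuracy $\sigma/2$. Every reset half avoids $\mathcal D$, by Lemma 10(b), and ends within $\sigma/2$ of $(-Q)\times\{v^0\}$. Gronwall's inequality and compactness of $B$ give $\epsilon\le\sigma$ such that every $\epsilon$-path from $B$ stays close to one of finitely many reset halves, and ends within $\sigma$ of that set. The finitely many reference solutions supply $\tau$ and $\Omega$. ∎

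### C. The MDP

Call the nodes above *core* nodes. Assign level $0$ to $c_2$, level $1$ to $c_1$, level $2$ to the output coupler, levels $3,\dots,L+2$ to amplifiers $L,\dots,1$, and level $L+3$ to the cells. Put $n_s=\eta^{-\mathrm{level}(s)}$, where $1/\eta$ is a large integer.

The MDP contains $Nn_s$ copies of the block of $s$. To *go to* $s$ is to go to a uniformly chosen copy of $s$. Every other state is an *auxiliary* node and forms a block of size one, with Gram entry $K_{11}$. The architecture is thus built from $K$. Unless stated otherwise, a node has one action and costs are zero. A *corridor* is a deterministic chain of $D$ auxiliary nodes.

**Gates.** There is a hub $o$ and there are three gates.
- At $G_1$ one may go to $y$, or pay $1$ and go to $o$.
- At $G_2$ one may go to any one of $z_1,\dots,z_M$.
- At $G_3$ one may go to $c_2$, or pay $\gamma^3/4$ and go to $o$.

**Core nodes.** Secondaries go to $o$. Cell primaries and $c_1$ go to $G_1$, and $c_2$ goes to $c_1$. The nodes of amplifier $1$ go to $G_2$, those of amplifier $l+1$ go to $j_l$, and the output primary goes to $j_L$.

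**Dispatcher.** Take a binary decision tree that locates $(v(c_1),v(c_2))$ in a grid of mesh $h$ on $[0,1]^2$. Its internal nodes ask questions of the form "is $v(c)<t$?", with $c\in\{c_1,c_2\}$ and $t\in[0,1]$. Replace each edge of the tree by a corridor. An internal node has two actions.
- *Yes* goes to $c$ with probability $\alpha$, and otherwise enters the corridor to the yes-child.
- *No* costs $\gamma\alpha t$ and enters the corridor to the no-child.

A leaf goes to the core node $s$ with probability $q\,n_s\nu_s$, where $\nu_s$ is evaluated at the centre of its square. Otherwise it goes to $o$. Here $q\in(0,1]$ satisfies $q\sum_sn_s\max\nu_s\le1$.

**Hub.** The hub enters a corridor. From its end the chain goes to the root of the tree with probability $1-\alpha$. With probability $\alpha$ it goes to a node chosen uniformly among all nodes other than $o$ and those of this corridor.

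All costs lie in $[0,1]$ and every state has a free action, so $V^*=0$. An excursion from $o$ visits each node at most once, and Assumption 2 holds. Let $\psi_n(s)$ be the probability under $\pi_n$ that an excursion visits node $s$. It has a positive lower bound that does not depend on $N$ or on the policy. The stationary mass of $s$ is $d_n(o)\psi_n(s)$, divided equally among its copies.

Given core values $v$, let $W_v$ equal $v$ on the core and solve $W_v=TW_v$ on the auxiliary nodes. By contraction, $W_v$ is unique and 1-Lipschitz in $v$. Also $W_0=0$. So for $v\in\Omega$ we have $\|W_v\|\le C:=\max_\Omega\|v\|$, and
$$|W_v|\le\gamma^DC\quad\text{at }o\text{ and at the entrance of every corridor.} \tag{7}$$

Call an action $a$ at an auxiliary node $i$ a *mistake* if $k_{ia}(W_v)\ge\gamma\alpha h/2$. By (7), at a question node,
$$\big|k_{i,\mathrm{yes}}(W_v)-k_{i,\mathrm{no}}(W_v)-\gamma\alpha(v(c)-t)\big|\le2\gamma^DC.$$
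So for large $D$, a wrong answer with $|v(c)-t|\ge h$ is a mistake. Going from $G_1$ to $y$ when $\gamma v(y)>2$ is also a mistake.

### D. The Algorithm Follows the Loop

We use the lock-in formulation of [18]: the algorithm is started at a late time $m$, so that its first steps are small.

**Theorem 12.** Let $K$ be positive definite and $\gamma\Lambda(K)>1$. There are an irreducible MDP with costs in $[0,1]$, an architecture built from $K$, and an initial weight $\bar w$ with the following property. Take any sufficiently large $\bar\theta$, and any step-sizes satisfying Assumption 1 with $a(n)=o(b(n))$. Start (2)–(3) at time $m$ from $\bar w$, with arbitrary $X_m$ and $\theta_m$. Then, with probability tending to one as $m\to\infty$, the sequence $V_n$ does not converge, and
$$\liminf_n\|V_n-V^*\|\ge\gamma^2/3,\qquad\liminf_n\|V_{\pi_n}-V^*\|\ge\gamma^3/8.$$

*Proof.* Fix $\epsilon,\tau,\Omega$ from Lemma 11. We choose the parameters in the order
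$$\eta,\ q,\ h,\ \alpha,\ D,\ \zeta,\ N,\ \bar\theta,$$
where $\zeta\le1$ is a tolerance. Each is taken small or large enough in terms of the earlier ones. Let $\Phi\bar w=W_v$ for some $v$ in the interior of $B$.

We work on the event that $\Gamma'$ never acts and that the conclusions of Lemmas 2 and 5 hold. The tolerance in those lemmas is chosen after all the parameters above. We write $o(1)$ for quantities that this tolerance and a large $m$ make arbitrarily small. During the initial wait in Lemma 5 the critic moves by $o(1)$, and we begin after it.

Let $v_n(s)$ be the average of $V_n$ over the copies of the core node $s$. Transitions to the core are uniform over copies, so expected next-state values depend on the core only through $v_n$. Let $s^+$ be the node to which $s$ goes. The mean increment of $v_n$ is exactly
$$\Delta t_n\sum_s\frac{\psi_n(s)}{q\,n_s}\big(\gamma V_n(s^+)-v_n(s)\big)K_s,\qquad\Delta t_n:=\frac{q\,a(n)\,d_n(o)}N, \tag{8}$$
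where $V_n(s^+)$ means $v_n(s^+)$ for a core node. Note that $\sum\Delta t_n=\infty$. Form the step function that holds the value $v_n$ for time $\Delta t_n$. We show that, up to and including its first value outside $\Omega$, it is an $\epsilon$-path on every interval of length at most $\tau$.

*Step 1: the auxiliary values stay within $\zeta$ of $W_{v_n}$.* Subtract the accumulated noise from $V_n$ and $v_n$, obtaining $\tilde V_n$ and $\tilde v_n$. These differ from the originals by $o(1)$, and their increments are the mean increments. Let $E_n=\tilde V_n-W_{\tilde v_n}$ on the auxiliary nodes. Initially $E_n=o(1)$.

Suppose $\|E_n\|\le\zeta/2<\|E_{n+1}\|=|E_{n+1}(i)|$. Since
$$|TV_n(i)-W_{v_n}(i)|\le\gamma\zeta/2+o(1),$$
the number $V_n(i)-TV_n(i)$ has the sign of $E_{n+1}(i)$ and size at least $(1-\gamma)\zeta/2-o(1)$. For large $\bar\theta$, (1) and Lemma 5(b) show that $V_n(i)-T_{\pi_n}V_n(i)$ has that sign and size at least $(1-\gamma)\zeta/(4|U|)$.

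Thus $\tilde V(i)$ moves against the sign of $E_{n+1}(i)$ by at least $c\,a(n)d_n(o)$, with $c>0$ independent of $N$ and $\bar\theta$. By (8), $W_{\tilde v}$ moves by $O(a(n)d_n(o)/N)$. For large $N$ this gives $\|E_{n+1}\|\le\|E_n\|$, a contradiction. So $\|E_n\|\le\zeta/2$ throughout.

With (7), it follows for every core node that
$$|\gamma V_n(s^+)-F_s(v_n)|\le\zeta+\gamma^DC. \tag{9}$$

*Step 2: mistakes are rare.* Sum the recursion at an auxiliary node $i$ over an interval of length at most $\tau$. Since $|V_n(i)|\le C+1$,
$$\sum\Delta t_n\,\psi_n(i)\,(T_{\pi_n}V_n-V_n)(i)=O(1/N).$$
All the $k_{ia}(W_{v_n})$ are nonnegative, so Step 1 gives
$$(T_{\pi_n}V_n-V_n)(i)\ge\tfrac12\gamma\alpha h\;\pi_n(i,\{\text{mistakes}\})-2\zeta.$$
Let $\mu_n$ be the probability under $\pi_n$ that an excursion contains a mistake. Summing over $i$,
$$\sum\Delta t_n\,\mu_n\le C'(\zeta+1/N), \tag{10}$$
where $C'$ depends only on parameters chosen before $\zeta$.

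*Step 3: the visiting rates are those of (5).* Let $D_h$ be one plus the depth of the decision tree before corridors are inserted. Outside an event of probability at most $\mu_n+\alpha D_h$, an excursion runs from the root to a leaf whose square is within $h$ of $(v_n(c_1),v_n(c_2))$. It therefore enters the core at $s$ with probability
$$q\,n_s\nu_s(x_n)+O(h+\alpha D_h+\mu_n),$$
where $x_n$ is the clock position of $v_n$.

After entering at $s'$, it visits only core nodes of higher level, with one exception: a cell primary may lead through $G_1$ to $y$. Apart from that exception, entries at $s'\ne s$ contribute to $\psi_n(s)/(qn_s)$ with a factor $n_{s'}/n_s\le\eta$. The exceptional route is a mistake when $\gamma v_n(y)>2$. Otherwise it contributes
$$\rho_n=I\{\gamma v_n(y)\le2\}\;\pi_n(G_1,\text{go to }y)\sum_{\text{cell primaries }s'}\frac{n_{s'}}{n_y}\,\nu_{s'}(x_n).$$
This is nonnegative and vanishes outside $\mathcal D$. Hence
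$$\frac{\psi_n(s)}{q\,n_s}=\nu_s(x_n)+\rho_nI\{s=y\}+O(\eta)+O_{\eta,q}(h+\alpha D_h+\mu_n), \tag{11}$$
where the constant in $O(\eta)$ depends only on the network and its rates.

Substitute (9) and (11) in (8), sum over the interval, and use (10) and Lemma 2. We obtain (6) with error at most
$$O(\eta)+O_{\eta,q}\big(h+\alpha D_h+\gamma^DC+\zeta+C'(\zeta+1/N)\big)+o(1).$$
With the parameters chosen in the stated order, this is below $\epsilon$.

*Conclusion.* Apply Lemma 11 one lap after another. The sequence $v_n$ never leaves $\Omega$, and it alternates forever between $B$, where $x_2\le-4$, and $\{x_2\ge3\}$. So $V_n$ does not converge. On $\Omega$ we have $v_n(c_2)\ge\gamma^2/3$, while $V^*=0$.

By Step 1 and (7), $V_n(G_3)\le\gamma^3/4+\gamma^DC+\zeta$. The free action at $G_3$ has estimated cost $\gamma v_n(c_2)\ge\gamma^3/3$. By Lemma 5(a), its logit tends to $-\bar\theta$. The other action therefore has probability at least $1/2$ in the limit. Since costs are nonnegative, $\liminf V_{\pi_n}(G_3)\ge\gamma^3/8$. ∎

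The bounds in Theorem 12 do not depend on $\bar\theta$, whereas $V^\circ\to V^*$. Shifted step-sizes also satisfy Assumption 1. Theorems 8, 9 and 12 therefore combine as follows.

**Theorem 13.** Let $K$ be positive definite. Call an order of the time scales *valid* for $(K,\gamma)$ if $V_{\pi_n}\to V^\circ$ almost surely for all irreducible MDPs with discount factor $\gamma$, all architectures built from $K$, all $\bar\theta$, all initial conditions, and all step-sizes in that order satisfying Assumption 1. Actor-critic is always valid. Critic-actor is valid if $\gamma<1/\Lambda(K)$ and is not valid if $\gamma>1/\Lambda(K)$. It is valid for every $\gamma$ if and only if $K$ is diagonal.

**Remark 14.** The initial weight in Theorem 12 can be taken to be zero, if costs outside $[0,1]$ are allowed. Put $\bar V=\Phi\bar w$ and replace $g(i,a,j)$ by $g(i,a,j)-\bar V(i)+\gamma\bar V(j)$. This subtracts $\bar V$ from every value function and leaves the $\delta_n$ unchanged.

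## VI. Conclusions

The equivalence of the two orders is a property of look-up tables and of architectures close to them. With an exact linear critic, actor-critic tolerates any amount of generalisation between states, while critic-actor has the critical discount factor $1/\Lambda$. For pairs of unit features with inner product $\kappa$, it tolerates $|\kappa|<(1-\gamma)/(2\gamma)$ and can fail beyond this. By Proposition 1(2), it can fail at every discount factor for suitable features.

The threshold is a worst-case statement. Our MDPs are very large and use many copies of the given features, so a particular problem may converge well above it. We have not decided the boundary case $\gamma\Lambda=1$, nor treated networks whose features change during training. It also remains open whether actor-critic obeys the bound of Theorem 8 for inexact features. If it does not, each order has a regime in which it is provably the better one.
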